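\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Q}{\mathcal{Q}_n}

\begin{document}

\title{How Much Predictability Can\\ Anomalous Observations Hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine how much predictability replacement outliers can hide from every test in a predictive regression. The outliers arrive at independent dates with a fixed probability $\eta$ and take arbitrary values, in both the return and the predictor. If the predictor has autoregressive coefficient $\rho$ and tail index $\kappa$, the slope can be estimated consistently when $\eta<|\rho|^\kappa/(1+|\rho|^\kappa)$. Above this threshold, small slopes are observationally equivalent to zero. Below it, we find the exact exponent of the minimax rate for power tails, which has a second phase transition. For Gaussian predictors, we obtain the minimax rate from white noise to the unit root. Slopes of order $1-\rho$ remain hidden at every sample size, and the local-to-unity rate slows from $n^{-1}$ to $n^{-1/2}$.
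\end{abstract}

\section{Introduction}

Evidence on return predictability usually comes from a regression of returns on a lagged, persistent variable. Much of the econometric work on this regression treats persistence as an obstacle. It biases least squares (Stambaugh, 1999), and it calls for nonstandard critical values or specially built instruments (Campbell and Yogo, 2006; Kostakis, Magdalinos and Stamatogiannis, 2015).

Camponovo, Scaillet and Trojani (2016) point to a second obstacle. In their simulations, replacing 4\% of the returns at random dates removes much of the power of standard tests, and their robust resampling tests recover it. Predictability that is hidden from one procedure may thus be visible to another. We ask how much predictability anomalous observations at random dates can hide from \emph{all} procedures, and how the answer depends on persistence.

For independent data the answer is known. If a fixed fraction $\eta$ of the observations in a Gaussian regression is contaminated in the sense of Huber (1964), the minimax error is of order $n^{-1/2}+\eta$, and no estimator is consistent; see Chen, Gao and Ren (2018) and Gao (2020). Consistency can be restored by restricting the outliers, for instance to additive errors in the response that are independent of the design (d'Orsi, Novikov and Steurer, 2020). The work closest to ours is Diakonikolas, Gao, Kane, Pensia and Xie (2026). They allow the corrupted responses to depend on the regressors, but assume that the regressors are clean. They obtain consistency and optimal rates by using only observations with large regressors. We borrow this idea. It does not apply directly once the regressor can be replaced, since a large observed value may then be an outlier.

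For time series, Chen, Koehler, Moitra and Yau (2021) study outliers with random dates and arbitrary values, in order to filter a linear system with known parameters. Ruwanpathirana and Tyagi (2026) estimate a vector autoregression under a similar contamination, with error bounds that do not vanish at a fixed fraction of outliers. We know of no earlier identification threshold or minimax rate for a predictive regression in this setting. Our contributions are the following.

First, we show that persistence can remove the contamination bias entirely, even though both variables are contaminated. For a predictor with autoregressive coefficient $\rho$ and tail index $\kappa$, the critical contamination rate is
\[
\eta^*=\frac{|\rho|^\kappa}{1+|\rho|^\kappa}.
\]
For $\eta<\eta^*$, one estimator is consistent without knowledge of $\rho$, $\kappa$ or $\eta$. For $\eta>\eta^*$, every small slope can generate exactly the same distribution of the data as a zero slope.

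Second, we compute the exponent of the minimax rate below $\eta^*$ for innovations with power tails. Up to a second threshold, it equals $1/\kappa$, which could not be improved even with a clean predictor. Beyond that threshold it is smaller, and it tends to zero at $\eta^*$.

Third, for Gaussian predictors, we find the minimax rate along every sequence $\rho_n\in[0,1]$ and for every $\eta<1/2$. An estimator that does not use $\rho_n$ attains it.

Finally, our lower bounds rest on a coupling that may be useful for other time series models. For independent data, one can match two models one observation at a time. Here we have to match entire excursions of the predictor, while keeping the outlier dates independent of the data in each model.

Section 2 sets up the model. Section 3 derives the critical contamination rate, Section 4 gives the minimax rates, and Section 5 lists open questions. All proofs are in Appendix A.

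\section{Predictive Regression and Hidden Predictability}

Section \ref{s:model} describes the data and the outliers. Section \ref{s:hidden} defines what it means for a slope to be hidden.

\subsection{The Contaminated Model}\label{s:model}

The clean observations $z_t=(y_t,x_{t-1})$, $t=1,\dots,n$, satisfy
\begin{equation}\label{model}
y_t=\alpha+\beta x_{t-1}+u_t,\qquad x_t=\rho x_{t-1}+v_t,\qquad u_t=\phi v_t+e_t,\qquad x_0=0.
\end{equation}
The constants $\alpha$ and $\phi$ are arbitrary and fixed. We do not center $v_t$, so it absorbs any intercept of the autoregression. The following assumption holds throughout.

\begin{assumption}\label{a1}
The sequences $(v_t)$ and $(e_t)$ are i.i.d.\ and independent of each other. The density $f$ of $v_t$ is bounded, continuous and strictly positive. The variable $e_t$ has a density $g$ and a finite absolute moment of some positive order.
\end{assumption}

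Fix $\eta\in(0,1/2)$, and let $(p_t)$ be an i.i.d.\ Bernoulli$(\eta)$ sequence independent of the clean process. A \emph{contaminated sample} is any random sequence $\tilde z_t=(\tilde y_t,\tilde x_{t-1})$ such that
\begin{equation}\label{cont}
\tilde z_t=z_t\quad\text{whenever }p_t=0 .
\end{equation}
The replaced values may depend on the whole clean sample, on all outlier dates, and on further randomness. Only $\tilde z_1,\dots,\tilde z_n$ are observed. We write $\Q(\beta)$ for the set of their possible laws.

This is a replacement model in the sense of Martin and Yohai (1986). The dates are drawn as in the Monte Carlo design of Camponovo, Scaillet and Trojani (2016), where the replacement value also depends on the whole sample. As in their definition of the breakdown point, both coordinates may be altered.

\subsection{Hidden Slopes and Accuracy}\label{s:hidden}

A slope $\beta$ is \emph{exactly hidden} if $\Q(0)\cap\Q(\beta)\ne\emptyset$ for every $n$. A sequence $\beta_n$ is \emph{hidden} if the total variation distance between some $Q_n\in\Q(0)$ and some $Q_n'\in\Q(\beta_n)$ tends to zero. In either case, a test of $\mathcal H_0:\beta=0$ that keeps its level under (\ref{cont}) has asymptotic worst-case power no larger than its level.

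An estimator has \emph{accuracy} $\Delta_n$ if
\[
\sup_{\beta\in\mathbb R}\ \sup_{Q\in\Q(\beta)}Q\big(|\hat\beta_n-\beta|>\Delta_n\big)\to0 .
\]
The test that rejects when $|\hat\beta_n|>\Delta_n$ then has size tending to zero, and power tending to one for $|\beta|>2\Delta_n$. Conversely, if $\beta_n\neq0$ is hidden, no estimator has accuracy $|\beta_n|/3$. Our lower bounds hold even when everything except $\beta$ is known.

\section{Identification and Critical Contamination}

Section \ref{s:run} introduces an estimator based on runs of large predictor values. Section \ref{s:crit} shows that it tolerates the largest possible contamination rate.

\subsection{The Longest-Run Estimator}\label{s:run}

We say that date $t$ \emph{supports} the slope $b$ at levels $(h,K)$ if
\[
|\tilde x_{t-1}|\ge h\quad\text{and}\quad|\tilde y_t-b\tilde x_{t-1}|\le K .
\]
We call $t$ \emph{regular} if $p_t=0$ and $|\alpha+u_t|\le K$. By the triangle inequality,
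\begin{equation}\label{support}
\text{if a regular date supports }b,\text{ then }|b-\beta|\le 2K/h .
\end{equation}
Let $\hat\beta^{\rm run}_n$ be a slope supported at levels $(\log^2n,\log n)$ by the longest run of consecutive dates. Here and below, ties are broken in any measurable way.

\subsection{The Critical Contamination Rate}\label{s:crit}

\begin{assumption}\label{a2}
The coefficient $\rho\in(-1,1)$ is fixed, and $\log P(|v_t|>z)/\log z\to-\kappa$ as $z\to\infty$, for some $\kappa\in(0,\infty]$.
\end{assumption}

Put $\lambda=|\rho|^\kappa$, with $\lambda=0$ if $\kappa=\infty$.

\begin{theorem}\label{t1}
Let Assumption \ref{a2} hold, and let $\eta^*=\lambda/(1+\lambda)$.
\begin{enumerate}
\item[(i)] If $\eta<\eta^*$, then $\hat\beta^{\rm run}_n$ has accuracy $2/\log n$.
\item[(ii)] If $\eta>\eta^*$, there is $\Delta>0$ such that every $\beta\in[-\Delta,\Delta]$ is exactly hidden.
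\end{enumerate}
\end{theorem}

The intuition comes from the longest-run law of Erd\H{o}s and R\'enyi (1970). A shock of size $|\rho|^{-k}$ has probability about $\lambda^k$ and keeps the predictor large for $k$ periods. All of these periods escape contamination with probability $(1-\eta)^k$. Forging the same run takes $k$ consecutive outliers, which has probability $\eta^k$. Genuine runs are therefore the longer ones when $\lambda(1-\eta)>\eta$. Part (ii) shows that when the inequality is reversed, no other feature of the data helps.

Both persistence and heavy tails are needed, since $\eta^*=0$ if $\rho=0$ or $\kappa=\infty$. Table \ref{tab} gives $\eta^*$ for $\kappa=4$. With 4\% of outliers, the slope is then identified when $|\rho|$ exceeds $24^{-1/4}\approx0.45$. At $\rho=0.99$, it remains identified with almost 49\% of outliers.

\section{Minimax Rates}

We now measure the hidden slopes as a function of the sample size. Section \ref{s:heavy} treats predictors with power tails, and Section \ref{s:gauss} treats Gaussian predictors, including nearly integrated ones.

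\subsection{Heavy-Tailed Predictors}\label{s:heavy}

Let $\eta<\eta^*$, $\ell=\log(1/\lambda)$, and $\kl(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Let $q>1$ be the unique solution of
\begin{equation}\label{q}
(1-\eta)^q\eta^{1-q}+\eta^q(1-\eta)^{1-q}=\lambda^{-q}.
\end{equation}
Let $a$ be the smallest number in $[1-\eta,1)$ with $\kl(a,\eta)\ge\ell$, and define
\begin{equation}\label{gamma}
D=\kl(a,1-\eta),\qquad \gamma=\frac1\kappa\cdot\frac{\ell}{\ell+qD}.
\end{equation}

\begin{theorem}\label{t2}
Let $0<|\rho|<1$ and $0<\kappa<\infty$ be fixed, let $f(v)(1+|v|)^{1+\kappa}$ be bounded away from zero and infinity, and let $\eta<\eta^*$. For every $\varepsilon>0$,
\begin{enumerate}
\item[(i)] some estimator has accuracy $n^{-\gamma+\varepsilon}$;
\item[(ii)] every sequence with $|\beta_n|\le n^{-\gamma-\varepsilon}$ is hidden.
\end{enumerate}
\end{theorem}

The theorem covers Student innovations with $\kappa$ degrees of freedom. Let $\eta^\circ\in(0,\eta^*)$ solve $(1-2\eta)\log\frac{1-\eta}{\eta}=\ell$. For $\eta\le\eta^\circ$, we have $D=0$ and $\gamma=1/\kappa$. No larger exponent is possible even if only returns are replaced; see the remark after Lemma \ref{l:match}. For $\eta^\circ<\eta<\eta^*$, we have $\gamma<1/\kappa$, and $\gamma\to0$ as $\eta\uparrow\eta^*$. For instance, with $\rho=0.9$ and $\kappa=4$, the exponent is $0.25$ up to $\eta^\circ\approx0.279$, is about $0.19$ at $\eta=1/3$, and vanishes at $\eta^*\approx0.396$.

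The estimator searches for a single excursion. It reads the slope from the head of the excursion, where the predictor is largest, and uses the decaying tail as evidence that the excursion is genuine. Above $\eta^\circ$, an excursion with a typical share of outliers is too easy to forge, so the estimator needs an unusually clean one. There are two ways to forge it: invent the whole excursion, or add a false head to a smaller genuine one. Formula (\ref{gamma}) balances the two.

\subsection{Gaussian and Nearly Integrated Predictors}\label{s:gauss}

Let $N$ be the smallest odd integer above $16(1-2\eta)^{-2}\log n$. Define $\hat\beta_n^{\rm med}$ as the slope in a pair $(b,s)$, $0\le s\le n-N$, that minimizes
\begin{equation}\label{med}
\operatorname*{median}_{s<t\le s+N}\ \frac{1+|\tilde y_t-b\tilde x_{t-1}|}{|\tilde x_{t-1}|},
\end{equation}
where division by zero gives $+\infty$. This is a weighted, moving-window version of the least median estimator of Rousseeuw (1984).

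\begin{theorem}\label{t3}
Let $v_t\sim N(0,1)$ and $\eta\in(0,1/2)$. For a sequence $\rho=\rho_n\in[0,1]$, put
\[
r_n=(1-\rho_n)+\sqrt{\frac{1-\rho_n+1/n}{\log\big(2+n(1-\rho_n)\big)}}.
\]
\begin{enumerate}
\item[(i)] There is $c>0$, depending only on $\eta$ and $g$, such that for every $\rho\in[0,1)$ all slopes with $|\beta|\le c(1-\rho)$ are exactly hidden.
\item[(ii)] Every sequence $\beta_n=o(r_n)$ is hidden.
\item[(iii)] The estimator $\hat\beta_n^{\rm med}$ has accuracy $M_nr_n$ for every $M_n\to\infty$.
\end{enumerate}
\end{theorem}

The second term of $r_n$ is the order of $1/\max_t|x_t|$. At $\rho=0$, it reduces to the rate $1/\sqrt{\log n}$ that Diakonikolas et al.\ (2026) obtain for clean regressors and fixed $\eta$. The first term is the price of contaminating the predictor. If returns have finite variance, it corresponds to a hidden population $R^2$ of order $1-\rho$, so persistence helps even after we account for the larger variance of the predictor.

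In the local-to-unity case, $r_n$ is of order $n^{-1/2}$. All alternatives of order $1/n$, against which tests for clean data have power, are therefore hidden for any fixed $\eta>0$. This worst-case statement is compatible with the simulations of Camponovo, Scaillet and Trojani (2016), which use one particular choice of outlier values.

\section{Conclusion}

Outliers at random dates can forge an isolated large value of the predictor much more easily than a long excursion. As a result, the amount of predictability they can hide is governed by the persistence and the tails of the predictor. We have obtained the critical contamination rate, the minimax exponent below it for power tails, and the minimax rate for Gaussian predictors.

Several questions remain open. We do not settle identification at $\eta=\eta^*$. Theorem \ref{t2} leaves factors $n^{o(1)}$ undetermined, and its estimator uses $\rho$, $\kappa$ and $\eta$. Our estimators are designed to attain asymptotic limits, and we make no claim about their performance in short samples. Extensions to several predictors and to clustered outlier dates would be of interest for applications.

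\section*{Appendix A: Mathematical Proofs}

We write $P_x$ for the law of the autoregression started at $x_0=x$. The \emph{density of $x_k$ on an event $E$} is the density of the measure $P_x(E,\,x_k\in\cdot)$. Constants $c,C>0$ may change from line to line. They never depend on $n$, on the level $h$, or on the length of an interval.

\subsection*{A.1 Coupling Lemmas}

Let $0\le\eta'<\eta$. Consider two pairs $(x,p)$ and $(x',p')$, each consisting of a path of the autoregression and an independent i.i.d.\ Bernoulli$(\eta')$ sequence. An \emph{$h$-matching with error $\varepsilon$} is a coupling of the two pairs under which, with probability at least $1-\varepsilon$, for all $t\le n$,
\begin{equation}\label{match}
p_t=p_t'=0\quad\Longrightarrow\quad x_{t-1}=x'_{t-1}\in[-h,h]\ \text{ and }\ x_t=x_t'.
\end{equation}

\begin{lemma}\label{l:match}
There is $d>0$, depending only on $g,\eta,\eta'$, with the following property. If an $h$-matching with error $\varepsilon$ exists and $|\beta|\le d/h$, then some $Q\in\Q(0)$ and $Q'\in\Q(\beta)$ are within total variation distance $\varepsilon$.
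\end{lemma}

\begin{proof}
We apply Huber's two-point construction to $e_t$. Define $\omega$ by $(1-\eta')(1-\omega)=1-\eta$. Translations are continuous in $L^1$. Hence there is $d>0$ such that, for each $|\Delta|\le d$, some density $g_\Delta$ dominates $(1-\omega)\max\{g,g(\cdot-\Delta)\}$.

Draw $U\sim g_\Delta$. With probability $(1-\omega)g(U)/g_\Delta(U)$, set $(e,o)=(U,0)$. Otherwise, set $o=1$ and draw $e\sim g$ afresh. Likewise, set $(e',o')=(U-\Delta,0)$ with probability $(1-\omega)g(U-\Delta)/g_\Delta(U)$, and otherwise set $o'=1$ and draw $e'\sim g$ afresh. Both $(e,o)$ and $(e',o')$ have law $g\otimes\text{Bernoulli}(\omega)$, whatever the value of $\Delta$. Moreover, $e=e'+\Delta$ if $o=o'=0$.

Given the matching, do this independently at each date, with $\Delta_t=\beta x_{t-1}1\{|x_{t-1}|\le h\}$. Build $z$ from $(x,e)$ with slope $0$, and $z'$ from $(x',e')$ with slope $\beta$. The sequences $\hat p_t=\max(p_t,o_t)$ and $\hat p_t'=\max(p_t',o_t')$ are i.i.d.\ Bernoulli$(\eta)$, and are independent of $(x,e)$ and $(x',e')$, respectively. Under (\ref{match}), $z_t=z'_t$ whenever $\hat p_t=\hat p'_t=0$.

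Let $\tilde z_t=z_t'$ if $(\hat p_t,\hat p_t')=(1,0)$, and $\tilde z_t=z_t$ otherwise. Let $\tilde z_t'=z_t$ if $\hat p_t'=1$, and $\tilde z'_t=z_t'$ otherwise. These are contaminated samples of $z$ and $z'$, and they coincide under (\ref{match}).
\end{proof}

\noindent\textbf{Remark.} Take $\eta'=0$ and $x=x'$. The lemma shows that $\beta_n$ is hidden whenever $\beta_n\max_{t\le n}|x_t|\to0$ in probability, and the construction then alters only returns. Under the conditions of Theorem \ref{t2}, $\max_t|x_t|\le\max_t|v_t|/(1-|\rho|)=O_P(n^{1/\kappa})$.

\medskip

From now on $\eta'>0$. To construct matchings, we erase the large excursions of a path and then restore them in two ways, on disjoint sets of dates.

Suppose that, on an event $G$ of positive probability determined by $(x,p)$, a randomized rule produces an edited pair $W=(\bar x,\bar p)$ and a family $\Gamma$ of disjoint intervals of dates. Call $t$ \emph{intact} if $(\bar x_{t-1},\bar x_t)=(x_{t-1},x_t)$. We require two properties.
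\begin{enumerate}
\item[(a)] All $|\bar x_t|\le h$. Dates outside $\bigcup\Gamma$ are intact and have $\bar p_t=p_t$. Dates that are not intact have $\bar p_t=1-p_t$.
\item[(b)] Given $G$ and $W$, the probability that $\Gamma=\mathcal I$ is proportional to $\prod_{I\in\mathcal I}w_W(I)$, over all families $\mathcal I$ of disjoint intervals, for some weights $w_W(I)\ge0$.
\end{enumerate}

\begin{lemma}\label{l:edit}
For each $\delta>0$ there is $c_\delta>0$ such that the following holds. If (a) and (b) hold with $w_W(I)\le c_\delta\ee^{-\delta|I|}$, then two copies of the law of $(x,p)$ given $G$ can be coupled so that (\ref{match}) holds almost surely. In particular, there is an $h$-matching with error $P(G^c)$.
\end{lemma}

\begin{proof}
We combine a Peierls bound with auxiliary noise, a device used for stochastic domination by Liggett, Schonmann and Stacey (1997). Choose an integer $M$ with $4^{1/M}<\ee^\delta$, and then $c_\delta$ with
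\[
c_\delta\sum_{k\ge1}(k+M)\,4^{k/M+2}\,\ee^{-\delta k}\le\tfrac14 .
\]
Work conditionally on $G$ and $W$. Cut the dates into consecutive blocks of length $M$, the last one possibly shorter. Set $Z_i=1$ if block $i$ meets $\bigcup\Gamma$, and otherwise let $Z_i$ be an independent Bernoulli$(1/4)$ variable.

An interval $I$ meets at most $|I|/M+2$ blocks. Hence, for $I\in\mathcal I$, the likelihood of any value of $Z_{-i}=(Z_j)_{j\ne i}$ under $\Gamma=\mathcal I$ is at most $4^{|I|/M+2}$ times its likelihood under $\Gamma=\mathcal I\setminus\{I\}$. Summing over $\mathcal I\ni I$ and using (b) gives
\[
P(I\in\Gamma\mid Z_{-i})\le 4^{|I|/M+2}\,w_W(I).
\]
At most $k+M$ intervals of length $k$ meet block $i$, so $P(Z_i=1\mid Z_{-i})\le\frac14+\frac14$. It follows that $P(Z_i=1\mid Z_1,\dots,Z_{i-1})\le\frac12$.

We can therefore generate two copies $Z,Z'$ sequentially, from uniform variables $U_i$ and $1-U_i$, so that $Z_iZ_i'=0$ for all $i$. Draw $(\Gamma,x,p)$ from its conditional law given $(W,Z)$, and $(\Gamma',x',p')$ from its conditional law given $(W,Z')$. Then $\bigcup\Gamma$ and $\bigcup\Gamma'$ are disjoint.

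Suppose $p_t=p'_t=0$. By symmetry, assume $t\notin\bigcup\Gamma'$. Then $t$ is intact for $x'$, and $\bar p_t=0$. Since $\bar p_t\ne1-p_t$, it is also intact for $x$. This gives (\ref{match}). For the last claim, let the two pairs be equal on $G^c$.
\end{proof}

For $k\ge2$, let $B_k(x,z)$ be the density of $x_k$ at $z$ on $\{\max_{0<t<k}|x_t|\le h\}$ under $P_x$. To \emph{erase} an interval $I=\{s+1,\dots,s+k\}$ means the following. We keep $x_s$ and $x_{s+k}$, set $\bar p_t=1-p_t$ on $I$, and draw $(\bar x_{s+1},\dots,\bar x_{s+k-1})\in[-h,h]^{k-1}$ from the density
\[
B_k(\bar x_s,\bar x_{s+k})^{-1}\prod_{t\in I}f(\bar x_t-\rho\bar x_{t-1}).
\]
Let $\nu(1)=\eta'$, $\nu(0)=1-\eta'$ and $\theta'=(1-\eta')/\eta'$. We express densities of $W$ relative to
\[
F(W)=\prod_tf(\bar x_t-\rho\bar x_{t-1})\,\nu(\bar p_t)\,1\{|\bar x_t|\le h\}.
\]
Suppose that $H\le h$ satisfies
\begin{equation}\label{H}
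P\big(|v_t|\le(1-|\rho|)H\big)\ge\ee^{-\delta}.
\end{equation}
If the first $k-1$ innovations lie in this range, then $|x_t|\le|\rho|^t|x|+(1-|\rho|^t)H$ for $t<k$. Thus, for $|x|\le h$,
\begin{equation}\label{B}
B_k(x,z)\ge\ee^{-\delta k}\inf\big\{f(z-\rho w):|w|\le|\rho|^{k-1}|x|+H\big\}.
\end{equation}

\begin{lemma}\label{l:two}
Let Assumption \ref{a2} hold, and let $0<H<h$. Let $A_k(x,z)$ be the density of $x_k$ at $z$ on $\{\min_{0<t<k}|x_t|>H,\ \max_{0<t<k}|x_t|>h\}$ under $P_x$. Suppose that, for some $\delta>0$,
\begin{equation}\label{ratio}
(\theta')^k\,\frac{A_k(x,z)}{B_k(x,z)}\le c_\delta\ee^{-\delta k}\qquad\text{for all }k\ge2,\ |x|\le H,\ |z|\le H .
\end{equation}
Then, for every $n$, there is an $h$-matching with error zero.
\end{lemma}

\begin{proof}
Work on $T>n$ dates, with $G=\{|x_T|\le H\}$. Let $\Gamma$ consist of the intervals $\{s+1,\dots,s+k\}$ such that $|x_s|,|x_{s+k}|\le H$, all values in between exceed $H$ in modulus, and one of them exceeds $h$ in modulus. These intervals are disjoint, and on $G$ they cover all dates with $|x_t|>h$. Erase each of them. Then (a) holds.

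By the Markov property, the joint density of $W$ and $\{\Gamma=\mathcal I\}$ on $G$ is $F(W)1\{|\bar x_T|\le H\}\prod_{I\in\mathcal I}w_W(I)$. Here $w_W(I)=0$ for $k=1$, and otherwise
\[
w_W(I)=1\{|\bar x_s|,|\bar x_{s+k}|\le H\}\,\frac{A_k(\bar x_s,\bar x_{s+k})}{B_k(\bar x_s,\bar x_{s+k})}\prod_{t\in I}\frac{\nu(1-\bar p_t)}{\nu(\bar p_t)}.
\]
The last product is at most $(\theta')^k$, so Lemma \ref{l:edit} applies.

Restrict the resulting coupling to the first $n$ dates, and let $T\to\infty$. From any starting point, $x_T$ converges in law to the stationary distribution, which has a positive density. Hence $P(G\mid x_n)/P(G)\to1$, and both marginals converge in total variation to the unconditional law. The couplings are therefore tight. Since (\ref{match}) defines a closed set, any weak limit point is the required matching.
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{t1}}

\begin{lemma}\label{l:exc}
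Let Assumption \ref{a2} hold with $\lambda>0$, and let $k=O(\log n)$. Let $\mathcal E\subset\{0,1\}^k$ satisfy $n\lambda^kP((p_1,\dots,p_k)\in\mathcal E)\ge n^c$ for some $c>0$ and all large $n$. With probability tending to one, there is $s\le n-k$ such that $(p_{s+1},\dots,p_{s+k})\in\mathcal E$ and
\begin{equation}\label{exc}
|x_{s+i-1}|\ge|\rho|^{i-k}\log^2n,\qquad|\alpha+u_{s+i}|\le\log n,\qquad i=1,\dots,k .
\end{equation}
\end{lemma}

\begin{proof}
Let $z=2|\rho|^{-k}\log^2n$. Distinguish the cases $|\rho x_{s-1}|\le2z$ and $|\rho x_{s-1}|>2z$. In both, given the past, $|x_s|\ge z$ has probability at least
\[
\min\{P(|v_t|>3z),\,P(|v_t|\le z)\}=\lambda^kn^{o(1)}.
\]
With probability $(1-o(1))^k=n^{o(1)}$, we have $|v_t|,|e_t|\le\sqrt{\log n}$ at the next $k$ dates. For large $n$, these two events imply (\ref{exc}). Thus, in each of $\lfloor n/(k+1)\rfloor$ disjoint blocks, the conditional probability of success given the earlier blocks is at least $n^{c-1+o(1)}$.
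\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(i) Since $\eta<\lambda(1-\eta)$, we can choose $c_0$ with
\[
c_0\log\frac1{\lambda(1-\eta)}<1<c_0\log\frac1\eta .
\]
Let $k=\lceil c_0\log n\rceil$ and $K=\log n$. By Lemma \ref{l:exc} with $\mathcal E=\{(0,\dots,0)\}$, some run of $k$ dates supports $\beta$ with probability tending to one. Dates fail to be regular independently, each with probability $\eta+o(1)$. The probability that some $k$ consecutive dates all fail is at most $n(\eta+o(1))^k\to0$. Hence a regular date supports $\hat\beta^{\rm run}_n$, and (\ref{support}) applies. The events used involve only $(v,e,p)$, so the conclusion is uniform in $\beta$ and in the outlier values.

(ii) Take $\eta'\in(\eta^*,\eta)$, so that $\lambda\theta'<1$. Choose $m\in(0,\kappa)$, $\lambda_1>|\rho|^m$ and $\delta>0$ with $\lambda_1\theta'\le\ee^{-3\delta}$. As $E|v_t|^m<\infty$, we can fix $H$ satisfying (\ref{H}) and $E|\rho x+v_t|^m\le\lambda_1|x|^m$ for all $|x|>H$. Iterating the last inequality gives, for $|x|\le H$,
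\[
P_x\Big(\min_{0<t<k}|x_t|>H\Big)\le H^{-m}\lambda_1^{k-2}E_x|x_1|^m\le C\lambda_1^k .
\]
Now $A_k(x,z)$ is at most $\|f\|_\infty$ times the probability of its defining event. Also, $B_k(x,z)\ge c\,\ee^{-\delta k}$ for $|x|,|z|\le H$, by (\ref{B}). The left side of (\ref{ratio}) is thus at most $C\ee^{-2\delta k}$, for every $h>H$. This proves (\ref{ratio}) for all $k$ above some $k_0$ that does not depend on $h$.

For each $k\le k_0$, we have $A_k(x,z)\to0$ as $h\to\infty$, uniformly in $|x|,|z|\le H$. So (\ref{ratio}) holds for some finite $h$. Lemmas \ref{l:two} and \ref{l:match} give the claim with $\Delta=d/h$.
\end{proof}

\subsection*{A.3 Proof of Theorem \ref{t2}}

We first record some identities. Put $\theta=(1-\eta)/\eta$ and
\[
\chi_t=(1-2p_t)\log\theta-\ell,\qquad\psi(s)=\log E\,\ee^{s\chi_t},\qquad a(s)=\frac{(1-\eta)\theta^s}{(1-\eta)\theta^s+\eta\theta^{-s}}.
\]
Direct computation gives $\psi'(s)=(2a(s)-1)\log\theta-\ell$ and
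\begin{equation}\label{tilt}
\kl(a(s),1-\eta)=s\psi'(s)-\psi(s),\qquad\kl(a(s),\eta)=\kl(a(s),1-\eta)+\psi'(s)+\ell .
\end{equation}
The function $\psi$ is convex, with $\psi(0)=0$. Since $\eta<\eta^*$, we have $\psi(s)/s\to\log\theta-\ell>0$. Hence $\psi(\pi)=\ell$ has a unique positive root $\pi$, and $m:=\psi'(\pi)>0$. This equation is (\ref{q}) with $q=1+\pi$. Writing $a_1=a(\pi)$, we get from (\ref{tilt})
\begin{equation}\label{id1}
\ell+\kl(a_1,1-\eta)=\pi m,\qquad\kl(a_1,\eta)=qm .
\end{equation}

The number $a$ exists because $\kl(1,\eta)>\ell$. Let $\sigma\ge0$ satisfy $a(\sigma)=a$. If $\sigma>0$, then $\kl(a,\eta)=\ell$, and (\ref{tilt}) gives $\psi'(\sigma)=-D$. If $\sigma=0$, then $D=0$. In both cases,
\begin{equation}\label{id2}
\psi(\sigma)=-(1+\sigma)D,\qquad\text{and hence }\sigma<\pi .
\end{equation}
The quantities $\pi$, $a$ and $\gamma$ are continuous in $\eta\in(0,\eta^*)$. As $\eta\uparrow\eta^*$, $D$ has a positive limit and $\pi\ge\ell/(\log\theta-\ell)\to\infty$, so $\gamma\to0$.

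\medskip

\begin{proof}[Proof of Theorem \ref{t2}(i)]
For small $\epsilon>0$, set
\[
L=\Big\lceil\frac{\log n}{\ell+qD+(q-\frac12)\epsilon}\Big\rceil,\qquad J=\Big\lceil\frac{L(D+\epsilon)}m\Big\rceil,\qquad h=|\rho|^{-L},\qquad K=h^\epsilon .
\]
Given $s\le n-J-L$, call $s+1,\dots,s+J$ the head dates, and $s+J+i$, $1\le i\le L$, the tail dates. The $i$th tail date $t$ is \emph{high} if $|\tilde x_{t-1}|\ge|\rho|^{i-L}$. Accept the pair $(s,b)$ if
\begin{enumerate}
\item[(C1)] at least $a_1J$ head dates support $b$ at levels $(h,K)$;
\item[(C2)] for every $i\le L$, at least $ai$ of the first $i$ tail dates are high.
\end{enumerate}
The estimator is the slope of any accepted pair, and zero if there is none.

\emph{Some pair is accepted.} Let $\mathcal E$ be the set of patterns with at least $a_1J$ zeros in the head, and at least $ai$ zeros among the first $i$ tail dates for every $i$. If a finite sequence has a nonnegative sum, one of its cyclic shifts has nonnegative partial sums (the cycle lemma: start after a minimal partial sum). The tail condition therefore has probability at least $L^{-1}P(\mathrm{Bin}(L,1-\eta)\ge aL)$. By Stirling's formula and (\ref{id1}),
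\[
n\lambda^{J+L}P(\mathcal E)\ge n\exp\{-J\pi m-L(\ell+D)-o(L)\}=\ee^{\epsilon L/2-o(L)}.
\]
Lemma \ref{l:exc} with $k=J+L$ shows that some pair $(s,\beta)$ is accepted with probability tending to one.

\emph{No distant slope is accepted.} We have $P(|\alpha+u_t|>K)\le n^{-c}$ for large $n$. By a union bound, there is a constant $C_0$ such that, with probability tending to one, no head contains more than $C_0$ dates with $|\alpha+u_t|>K$. On this event, suppose that $(s,b)$ is accepted and $|b-\beta|>2K/h$. Let $i$ be the index of the first high tail date with $p_t=0$, and let $i=L+1$ if there is none. By (\ref{support}), (C1) and (C2), three events occur:
\begin{itemize}
\item the head contains at least $a_1J-C_0$ outliers;
\item the first $i-1$ tail dates contain at least $a(i-1)$ outliers;
\item if $i\le L$, then $|x_{s+J+i-1}|\ge|\rho|^{i-L}$.
\end{itemize}
For fixed $(s,i)$, these events are independent. By Chernoff's bound, the first two have probabilities at most $C\ee^{-Jqm}$ and $\ee^{-(i-1)\kl(a,\eta)}\le\lambda^{i-1}$. By Lemma \ref{l:dens}(i) below, the third has probability at most $C\lambda^{L-i}$. The sum over $(s,i)$ is at most
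\[
CnL\lambda^L\ee^{-Jqm}\le CL\,\ee^{-\epsilon L/2}\to0 .
\]
Again, all events involve only $(v,e,p)$. The estimator has accuracy $2h^{\epsilon-1}$, where $h=\ee^{\ell L/\kappa}$. For small $\epsilon$ and large $n$, this is at most $n^{-\gamma+\varepsilon}$.
\end{proof}

For the lower bound we need density estimates. Let $h=|\rho|^{-L}$ for an integer $L$, so that $h^{-\kappa}=\lambda^L$. Let $E_j$ be the event that $|x_1|>h$, $|x_j|>h$, and no $L$ consecutive dates in $\{1,\dots,j\}$ all have $|x_t|\le h$. Under $P_x$, let $R_j(x,z)$ be the density of $x_{j+1}$ on $E_j$. Let $S_j(x,z)$ be the density of $x_{j+L}$ on $E_j\cap\{\max_{j<t\le j+L}|x_t|\le h\}$.

\begin{lemma}\label{l:dens}
Under the conditions of Theorem \ref{t2}:
\begin{enumerate}
\item[(i)] The density of $x_t$ under $P_0$ is at most $Cf$, uniformly in $t\ge1$.
\item[(ii)] For $0<\delta<\ell$, all large $L$, all $j\ge1$ and all $|x|,|z|\le h$,
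\[
R_j(x,z)\le C(\lambda\ee^\delta)^jh^{-1-\kappa},\qquad S_j(x,z)\le C(\lambda\ee^\delta)^j\lambda^Lf(z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\varphi(z)=|z|^{-1-\kappa}$.

(i) The density is at most $\|f\|_\infty$. The numbers $c_i=1/((i+1)(i+2))$, $i\ge0$, sum to one, so $|\rho^iv_{t-i}|\ge c_i|x_t|$ for some $i<t$. Conditioning on the other innovations, we bound the density at $z$ by
\[
\sum_i\sup_{|w|\ge c_i|z|}|\rho|^{-i}f(w/\rho^i)\le C\varphi(z)\sum_i\lambda^ic_i^{-1-\kappa}\le C\varphi(z).
\]

(ii) For $|x|\le h<|z|$, we have $|z-\rho x|\ge(1-|\rho|)|z|$, and so $f(z-\rho x)\le C\varphi(z)$. Next, let $|z|>h$ and $0<\epsilon<1$. Splitting the integral according to whether $|z-\rho w|\le\epsilon|z|$ gives
\[
\int_{|w|>h}\varphi(w)f(z-\rho w)\,dw\le\big[\lambda(1-\epsilon)^{-1-\kappa}+C\epsilon^{-1-\kappa}h^{-\kappa}\big]\varphi(z)\le\lambda\ee^{\delta/2}\varphi(z),
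\]
for small $\epsilon$ and large $L$. For any $z$, the same integral is at most $h^{-1-\kappa}/|\rho|$. Consequently, from any $|x|\le h$, the density of $x_{i+1}$ on $\{|x_1|,\dots,|x_i|>h\}$ is at most $C(\lambda\ee^{\delta/2})^ih^{-1-\kappa}$. Its integral over $[-h,h]$ is at most $C(\lambda\ee^{\delta/2})^i\lambda^L$.

On $E_j$, the dates $1,\dots,j$ split into $r\ge1$ runs with $|x_t|>h$, separated by $r-1$ gaps of length less than $L$. Apply the integrated bound to the first $r-1$ runs, and the density bound to the last one. A gap of length $i<L$ satisfies $\lambda^L(\lambda\ee^\delta)^{-i}\le\ee^{-\delta L}$. Summing over the lengths of runs and gaps,
\[
\frac{R_j(x,z)}{(\lambda\ee^\delta)^jh^{-1-\kappa}}\le\sum_{r\ge1}\Big(C\sum_{i\ge1}\ee^{-\delta i/2}\Big)^r\big(L\ee^{-\delta L}\big)^{r-1},
\]
which is bounded for large $L$.

Finally, $x_{j+L}$ is $\rho^{L-1}x_{j+1}$ plus an independent variable whose density is at most $Cf$, by (i). For $|w|\le h$, the shift $\rho^{L-1}w$ is bounded by $1/|\rho|$, so $f(z-\rho^{L-1}w)\le Cf(z)$. Thus $S_j(x,z)\le Cf(z)\int_{-h}^hR_j(x,w)\,dw$.
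\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(ii)]
Take $\eta'<\eta$ close to $\eta$. In this proof $p_t$ is Bernoulli$(\eta')$, and $\chi_t,\psi,\pi,\sigma,q,D$ are computed at $\eta'$. For small $\epsilon>0$, let
\[
L=\Big\lceil\frac{(1+\epsilon)\log n}{\ell+qD}\Big\rceil,\qquad h=|\rho|^{-L}.
\]
By continuity of $\gamma$, we can choose $\eta'$ and $\epsilon$ so that $h=o(n^{\gamma+\varepsilon})$. By Lemma \ref{l:match}, it suffices to find an $h$-matching with error tending to zero. Choose $\pi'\in(\sigma,\pi)$ close to $\pi$, and then a small $\delta\in(0,\ell)$, so that
\begin{equation}\label{choice}
\psi(\pi')+(1+4\pi')\delta<\ell,\qquad \ell+(1+\pi')D-(1+4\pi')\delta>\frac{\ell+qD}{1+\epsilon}.
\end{equation}

\emph{Step 1: the editing rule.} Scan the path from left to right. An \emph{episode} starts at the next date with $|x_t|>h$, and ends as soon as $L$ consecutive dates have $|x_t|\le h$. It has the form $I=\{s+1,\dots,s+k\}$, $k=j+L$, with a head of $j\ge1$ dates and a tail of $L$ dates. Let $X$ and $Y$ be the sums of $\chi_t$ over the head and the tail.
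\begin{itemize}
\item The episode has type A if $X+Y\le-4\delta k$. We then erase $I$.
\item Otherwise, it has type B if $Y\ge-LD$ and $X\le LD-4\delta k$. We then erase $\{s+1,\dots,s+j+1\}$. On the other $L-1$ dates of $I$, we keep $x_t$ and draw fresh independent $\bar p_t\sim\nu$.
\end{itemize}
Let $\Gamma$ be the family of episodes. Let $G$ be the event that every episode ends by date $n$ and has type A or B. Property (a) holds on $G$.

\emph{Step 2: $P(G^c)\to0$.} An unfinished episode requires $|x_t|>h$ at one of the last $L$ dates. By Lemma \ref{l:dens}(i), this has probability at most $CL\lambda^L$.

An episode of neither type satisfies both $X+Y>-4\delta k$ and $X>LD-4\delta k$; when $Y<-LD$, the first inequality implies the second. By (\ref{id2}), the probability of this given the path is at most
\begin{align*}
&E\exp\big\{\sigma(X+Y+4\delta k)+(\pi'-\sigma)(X-LD+4\delta k)\big\}\\
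&\qquad=\exp\big\{4\pi'\delta k+j\psi(\pi')-(1+\pi')LD\big\}.
\end{align*}
By Lemma \ref{l:dens}(ii), a given interval of length $k$ is an episode with probability at most $C(\lambda\ee^\delta)^k$. By (\ref{choice}), the sum over $s$ and $j$ is at most
\[
Cn\exp\big\{-L\big[\ell+(1+\pi')D-(1+4\pi')\delta\big]\big\}\to0 .
\]

\emph{Step 3: the weights.} By the Markov property and the independence of the $p_t$, the joint density of $W$ and $\{\Gamma=\mathcal I\}$ on $G$ is $F(W)\prod_{I\in\mathcal I}(w^A(I)+w^B(I))$. The two terms correspond to the two types, and both vanish for $|I|\le L$. So (b) holds. To bound the weights, fix $H$ as in (\ref{H}), and note that $\nu(p_t)/\nu(1-p_t)=\ee^{\chi_t}/\lambda$.

For type A, with $X$ and $Y$ evaluated at $p_t=1-\bar p_t$,
\[
w^A(I)=\frac{S_j(\bar x_s,\bar x_{s+k})}{B_k(\bar x_s,\bar x_{s+k})}\,\lambda^{-k}\ee^{X+Y}\,1\{X+Y\le-4\delta k\}.
\]
Since $|\rho|^{k-1}h\le1$, inequality (\ref{B}) gives $B_k(x,z)\ge c\,\ee^{-\delta k}f(z)$. By Lemma \ref{l:dens}(ii), $w^A(I)\le C\ee^{-2\delta k}$.

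For type B, the value of $X$ is again determined by $\bar p$, and we sum over the original values of $p_t$ on the tail. This gives
\[
w^B(I)\le\frac{R_j(\bar x_s,\bar x_{s+j+1})}{B_{j+1}(\bar x_s,\bar x_{s+j+1})}\,\lambda^{-j}\ee^{X}\,\frac{P(Y\ge-LD)}{\eta'}\,1\{X\le LD-4\delta k\},
\]
where $1/\eta'$ accounts for the first tail date. By (\ref{id2}), $P(Y\ge-LD)\le\ee^{L\psi(\sigma)+\sigma LD}=\ee^{-LD}$. By (\ref{B}), $B_{j+1}(x,z)\ge c\,\ee^{-\delta j}h^{-1-\kappa}$ for $|x|,|z|\le h$. Lemma \ref{l:dens}(ii) then gives $w^B(I)\le C\ee^{-2\delta k}$.

As $k>L\to\infty$, we have $w^A(I)+w^B(I)\le c_\delta\ee^{-\delta k}$ for all $I$ once $n$ is large. Lemma \ref{l:edit} provides the matching.
\end{proof}

\subsection*{A.4 Proof of Theorem \ref{t3}}

In this subsection, $\epsilon=1-\rho$.

\medskip

\begin{proof}[Proof of (i)]
We verify (\ref{ratio}) with $\eta'=\eta/2$, $\delta=1$, $H=\tau/\epsilon$ and $h=2H$, for a constant $\tau\ge1$. Given $x_0=x$ and $x_k=z$, we can write $x_t=m_t+\xi_t$, where $\xi$ is centered Gaussian and
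\[
m_t=c_tx+c_{k-t}z,\qquad c_t=\rho^t\,\frac{1-\rho^{2(k-t)}}{1-\rho^{2k}},\qquad0<t<k .
\]
We have $0\le c_t\le\rho^t$ and $c_t+c_{k-t}=(\rho^t+\rho^{k-t})/(1+\rho^k)\le1$. For $|x|,|z|\le H$, it follows that $|m_t|\le H$ and $\sum_t|m_t|\le2H/\epsilon$. Conditioning reduces Gaussian variances, so
\[
\operatorname{Var}\xi_t\le\min(k,1/\epsilon),\qquad\operatorname{Var}\Big(\sum_t\pm\xi_t\Big)\le k/\epsilon^2
\]
for every choice of signs.

The ratio $A_k/B_k$ is the ratio of the conditional probabilities of the two defining events. The inequality of \v{S}id\'ak (1967) states that $P(\max_t|\xi_t|\le H)\ge\prod_tP(|\xi_t|\le H)$ for a centered Gaussian vector. The denominator is therefore at least $2^{-k}$.

If $k\le6/\epsilon$, we use that the event in the numerator requires $\max_t|\xi_t|>H\ge\tau k/6$. Its probability is at most $2k\,\ee^{-\tau^2k/72}$. If $k>6/\epsilon$, we use that it requires $\sum_t|\xi_t|\ge(k-1-2/\epsilon)H\ge kH/2$. By a union bound over signs, its probability is at most $2^k\ee^{-\tau^2k/8}$. In both cases,
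\[
A_k/B_k\le4^k\ee^{-\tau^2k/72}.
\]
Thus (\ref{ratio}) holds for some $\tau$ that depends only on $\eta$. Lemmas \ref{l:two} and \ref{l:match} give the claim with $c=d/(2\tau)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $V=\min(n,1/\epsilon)$, which bounds $\operatorname{Var}x_t$ for $t\le n$. For any block of at most $\lceil1/\epsilon\rceil$ consecutive dates in $\{1,\dots,n\}$,
\begin{equation}\label{max}
P_0\Big(\max_{t\in\text{block}}|x_t|>z\Big)\le4\exp\{-z^2/(32V)\}.
\end{equation}
For $\epsilon>1/2$, this is a union bound over two dates. For $\epsilon\le1/2$, let $t_1$ be the last date of the block. Then $\rho^{t_1-t}\ge1/4$ on the block, and (\ref{max}) follows from the exponential maximal inequality for the Gaussian martingale $\rho^{t_1-t}x_t$.

At most $1+n\epsilon$ blocks cover the sample. Hence $\max_t|x_t|=O_P(1/r_n')$, where $r_n'=r_n-\epsilon$. For those large $n$ with $\epsilon\ge r_n'$, part (i) applies to $\beta_n$. Along the remaining $n$, we have $\beta_n=o(r_n')$, and the remark after Lemma \ref{l:match} applies.
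\end{proof}

\begin{proof}[Proof of (iii)]
Fix $K$ so that a date fails to be regular with probability at most $(\eta+1/2)/2$. By Hoeffding's inequality and the choice of $N$, with probability at least $1-1/n$, every window of $N$ dates has a majority of regular dates. Work on this event, and let $\mu$ be the minimum of (\ref{med}).

In the minimizing window, some regular date has a ratio at most $\mu$. Therefore $|\hat\beta_n^{\rm med}-\beta|\le(1+K)\mu$. If some window has $|x_{t-1}|\ge h$ at all its dates, then taking $b=\beta$ gives $\mu\le(1+K)/h$. Since $M_n\to\infty$ is arbitrary, it suffices to show that such a window exists with probability tending to one, for $h=1/(M_nr_n)$. Passing to subsequences, we need only consider three cases.

\emph{Case 1: $\epsilon$ is bounded away from zero.} Then $h\to0$, and $P(|x_t|\ge h\mid\text{past})\ge1-h$. Each of $\lfloor(n-1)/N\rfloor$ disjoint windows succeeds with conditional probability at least $(1-h)^N=n^{o(1)}$.

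\emph{Case 2: $n\epsilon$ is bounded.} Then $h=o(\sqrt n)$, while $x_n$ is Gaussian with variance of order $n$. Since $E|x_t-x_{t-1}|=O(1)$, the path moves by $O_P(N)$ over the last window. That window succeeds with probability tending to one.

\emph{Case 3: $\epsilon\to0$ and $n\epsilon\to\infty$.} Here $\epsilon/r_n^2\to\infty$. Replacing $M_n$ by a more slowly diverging sequence, we may assume $\epsilon h^2\to\infty$. Cut the dates into trials of length $T=\lceil1/\epsilon\rceil+N$. For large $n$, there are at least $(n\epsilon)^{1/2}$ complete trials before date $n$. By symmetry and monotonicity in the starting value, each trial contains a successful window with conditional probability at least $P_0(E)$, where
\[
E=\{x_t\ge h\text{ for }T-N<t\le T\}.
\]

Let $P^*$ be the law of the path from zero when the first $T$ innovations have mean $4\epsilon h$. Under $P^*$, we have $x_t=4h(1-\rho^t)+\xi_t$, where $\xi$ has law $P_0$. The first term is at least $2h$ for $t\ge1/\epsilon$, so $E$ contains $\{\min_{t\le T}\xi_t\ge-h\}$. By (\ref{max}), the latter is the intersection of at most $1+T\epsilon$ events of probability at least $1/2$, each increasing in the innovations. Increasing events of independent variables are positively correlated (Harris, 1960), so $P^*(E)\ge2^{-1-T\epsilon}$. By the Cauchy--Schwarz inequality,
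\[
P_0(E)\ge\frac{P^*(E)^2}{E_0[(dP^*/dP_0)^2]}\ge4^{-1-T\epsilon}\,\ee^{-16T\epsilon^2h^2}\ge\exp\{-C(1+N\epsilon)\epsilon h^2\}.
\]

The definition of $r_n$ gives $\epsilon h^2\le M_n^{-2}\min\{1/\epsilon,\log(2+n\epsilon)\}$. Use the second bound when $N\epsilon\le1$. When $N\epsilon>1$, use the first one, together with $\log(n\epsilon)\ge\log(n/N)$. In both cases $(1+N\epsilon)\epsilon h^2=o(\log(n\epsilon))$. Hence $P_0(E)\ge(n\epsilon)^{-o(1)}$, and some trial succeeds with probability tending to one.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Campbell, J.~Y., and M.~Yogo (2006). Efficient tests of stock return predictability. \emph{Journal of Financial Economics} 81, 27--60.
\item Camponovo, L., O.~Scaillet, and F.~Trojani (2016). Predictability hidden by anomalous observations. arXiv:1612.05072.
\item Chen, M., C.~Gao, and Z.~Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics} 46, 1932--1960.
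\item Chen, S., F.~Koehler, A.~Moitra, and M.~Yau (2021). Kalman filtering with adversarial corruptions. arXiv:2111.06395.
\item Diakonikolas, I., C.~Gao, D.~M.~Kane, A.~Pensia, and D.~Xie (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item d'Orsi, T., G.~Novikov, and D.~Steurer (2020). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
\item Erd\H{o}s, P., and A.~R\'enyi (1970). On a new law of large numbers. \emph{Journal d'Analyse Math\'ematique} 23, 103--111.
\item Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 1139--1170.
\item Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.
\item Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.
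\item Kostakis, A., T.~Magdalinos, and M.~P.~Stamatogiannis (2015). Robust econometric inference for stock return predictability. \emph{Review of Financial Studies} 28, 1506--1553.
\item Liggett, T.~M., R.~H.~Schonmann, and A.~M.~Stacey (1997). Domination by product measures. \emph{Annals of Probability} 25, 71--95.
\item Martin, R.~D., and V.~J.~Yohai (1986). Influence functionals for time series. \emph{Annals of Statistics} 14, 781--818.
\item Rousseeuw, P.~J. (1984). Least median of squares regression. \emph{Journal of the American Statistical Association} 79, 871--880.
\item Ruwanpathirana, A.~K., and H.~Tyagi (2026). RobustLDS: learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.
\item \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association} 62, 626--633.
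\item Stambaugh, R.~F. (1999). Predictive regressions. \emph{Journal of Financial Economics} 54, 375--421.
\end{list}}

\begin{table}[!h]
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\rho$ & $0.3$ & $0.5$ & $0.7$ & $0.9$ & $0.95$ & $0.99$\\
\hline
$\eta^\circ$ & $0.007$ & $0.045$ & $0.128$ & $0.279$ & $0.343$ & $0.429$\\
$\eta^*$ & $0.008$ & $0.059$ & $0.194$ & $0.396$ & $0.449$ & $0.490$\\
\hline
\end{tabular}
\end{center}
\caption{\small{\bf Contamination Thresholds for Tail Index $\kappa=4$.} The minimax exponent equals $1/4$ up to $\eta^\circ$ (Theorem \ref{t2}). Consistent estimation is possible below $\eta^*$ and impossible above it (Theorem \ref{t1}). The values of $\rho$ are those in the Monte Carlo study of Camponovo, Scaillet and Trojani (2016).}\label{tab}
\end{table}

\end{document}
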